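\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Uniform degree bounds for containment of spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kellner, Theobald, and Trabandt introduced a hierarchy of semidefinite programs for certifying that one spectrahedron lies in another, and proved that it converges. We show that the dimension alone controls the speed of convergence. For bounded full-dimensional spectrahedra in $\R^n$, relaxation order $O(n\eps^{-1/2}\log(2\min\{n,1/\eps\}))$ gives relative error $\eps$, whatever the sizes and the coefficients of the two pencils, and order $\Omega(n\eps^{-1/2})$ is necessary. In particular, the worst-case order for a fixed small error is $\Theta(n)$.

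The upper bound is the linear case of a Putinar-type Positivstellensatz for matrix polynomials on an arbitrary convex body. Its degree bound involves no data of the body other than the dimension. If a denominator is admitted, the logarithm disappears and the bound is optimal up to an absolute constant, jointly in the dimension, the degree and the error. The proofs rest on an exact sum of squares identity for the Christoffel polynomials of a convex body.
\end{abstract}

\maketitle

\section{Introduction}

Deciding whether one convex set lies inside another is a basic task of computational convexity, and its difficulty depends heavily on how the sets are presented.

This paper is about sets presented by linear matrix inequalities. We write $\sym_k$ for the real symmetric matrices of size $k$, and $\sym_k[x]$ for symmetric matrix polynomials in $x=(x_1,\dots,x_n)$. A \emph{linear pencil} $A(x)=A_0+x_1A_1+\dots+x_nA_n\in\sym_k[x]$ defines the \emph{spectrahedron}
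\[
 S_A=\{x\in\R^n : A(x)\succeq0\}.
\]
Given a second pencil $B(x)\in\sym_l[x]$, it is co-NP-hard to decide whether $S_A\subseteq S_B$ \cite{BTN,KTT13}. The best understood relaxation is the complete positivity criterion of Helton, Klep, and McCullough \cite{HKM}, which for the cube goes back to Ben-Tal and Nemirovski \cite{BTN}. It comes with worst-case guarantees. If the pencils are monic and $S_A=-S_A$ is bounded and contained in $S_B$, then the criterion succeeds after $S_A$ is shrunk by the factor $l$ \cite{HKMS}, or by the factor $n$ \cite{FNT,PSS}.

Kellner, Theobald, and Trabandt \cite{KTT} extended this criterion to a moment hierarchy and to a sum of squares hierarchy. They proved that both converge when $S_A$ is bounded, but gave no rate. They also observed that the number of unknowns in their moment relaxation is independent of $k$. This suggests asking whether the necessary \emph{order} is independent of $k$ as well, and more generally whether the higher levels have worst-case guarantees like the lowest one. The analysis of the lowest level leaves this open; see \cite[Section~5]{FNT}.

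Effective versions of Putinar's theorem \cite{Put} give a rate for each single instance. See \cite{NS,BM,HVZ} for polynomials, \cite{Huang} for matrix polynomials, and \cite{LS} for a survey. The constants in these bounds depend on the constraints, for instance through \L ojasiewicz data. Recent work \cite{Blo,ZG} addresses the optimal dependence on the positivity margin, and we claim no novelty for that exponent on a fixed instance. Bounds with explicit dependence on the dimension are known for special sets, such as the sphere \cite{FF}, the ball and the simplex \cite{Slot}, and the cube \cite{BS}. They use the classical orthogonal polynomials of these sets. A different hierarchy for convex bodies, of de Finetti type, is analyzed in \cite{ZKSP}. We are not aware of an earlier degree bound for Putinar certificates that holds uniformly over all spectrahedra, or even over all polytopes, of a given dimension.

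Our starting point is that one does not need to know the orthogonal polynomials of a convex body. The divergence theorem alone bounds their growth from one degree to the next, and it delivers this bound together with a Putinar certificate (Theorem~\ref{thm:growth}).

\medskip
\noindent{\bf Main contributions.}
1. Let $F$ be a symmetric matrix polynomial of degree $d$ with $0\preceq F\preceq I$ on a convex body in $\R^n$. We show that $F+\eps I$ has a Putinar certificate, in terms of the valid linear inequalities of the body, of degree
\[
 O\Big(\frac{nd}{\sqrt\eps}\,\log\big(2\min\{n,d/\eps\}\big)\Big),
\]
where the implied constant is absolute; see Theorem~\ref{thm:main}. This covers every full-dimensional polytope and bounded spectrahedron, with any defining pencil.

2. With a denominator that does not depend on $F$, degree $O(nd/\sqrt\eps)$ suffices. With or without a denominator, degree $\Omega(nd/\sqrt\eps)$ is necessary; see Proposition~\ref{prop:lower}.

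3. For both hierarchies of \cite{KTT} we give explicit upper and lower bounds on the worst-case error at every order; see Theorem~\ref{thm:contain}. The order needed for a fixed small error is $\Theta(n)$. For example, order $n$ of the sum of squares hierarchy certifies $\frac8{17}S_A\subseteq S_B$ whenever $S_A=-S_A\subseteq S_B$ and $B$ is monic; see Corollary~\ref{cor:scaling}.

4. As a function of the size $l$ of the outer pencil, the worst-case error of the moment relaxation of order $t$ is $\Theta\big(l^2/(t(t+l))\big)$ for all $l,t\ge2$; see Theorem~\ref{thm:l}.
\medskip

Two gaps remain. Without a denominator, our bounds differ by the logarithm above when $n$ and $1/\eps$ are both large. For orders $t\ll n$ they place the worst-case error only between $\sqrt{n/t}$ and $n/t$, up to constants.

Several ingredients have predecessors. Trading a binomial coefficient against the growth of a Chebyshev polynomial is a device of Barvinok \cite{Bar}. Pointwise estimates for Christoffel functions of convex bodies appear in \cite{DiP}. Dai and Prymak \cite{DP} proved a related doubling inequality for volumes of Dubiner balls, and constructed localized polynomials on all convex bodies. Our localization in Section~\ref{sec:remove} has to keep track of the dimension, and it is modelled on amplitude and phase estimation \cite{BHMT,Hig}. The upper bound in Theorem~\ref{thm:l} adapts the kernel method of Fang and Fawzi \cite{FF}.

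Section~\ref{sec:prelim} recalls the hierarchies and attaches a quadratic module to a convex body. The Positivstellensatz is stated in Section~\ref{sec:psatz} and proved there, except for the bound with the factor $\log 2n$, which occupies Section~\ref{sec:remove}. Section~\ref{sec:contain} contains the application to containment and the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ are positive absolute constants whose values may change. A \emph{convex body} is a compact convex set with nonempty interior. For a matrix polynomial $\Phi$, we let $\|\Phi\|_K$ be the maximum over $K$ of its operator norm. An \emph{sos-matrix} is a matrix polynomial of the form $U^TU$. The space $\R[x]_m$ of polynomials of degree at most $m$ has dimension $N_m=\binom{n+m}{n}$, and
\begin{equation}\label{eq:N}
 \frac{N_m}{N_s}=\prod_{i=1}^n\frac{m+i}{s+i}\le\Big(\frac{m+1}{s+1}\Big)^n\qquad\text{for } m\ge s\ge0.
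\end{equation}

\subsection{The two hierarchies}
Let $A(x)\in\sym_k[x]$ and $B(x)\in\sym_l[x]$ be linear pencils. We always assume that $S_A$ is a convex body. Put
\[
 \mu=\min_{x\in S_A}\lambda_{\min}(B(x)),\qquad
 \Delta=\max_{x\in S_A}\lambda_{\max}(B(x))-\mu .
\]
Then $S_A\subseteq S_B$ if and only if $\mu\ge0$. Errors will be measured relative to the spread $\Delta$.

The sum of squares hierarchy of \cite{KTT} is based on \cite{SH}. For $t\ge0$, its value $\lambda_{\sos}(t)$ is the supremum of all $\lambda$ for which
\begin{equation}\label{eq:sos}
 B(x)-\lambda I=S_0(x)+\big(\langle S_{ij}(x),A(x)\rangle\big)_{i,j=1}^l
\end{equation}
with sos-matrices $S_0\in\sym_l[x]$ and $S=(S_{ij})_{i,j=1}^l\in\sym_{kl}[x]$ of degree at most $2t$.

The moment hierarchy uses further variables $z=(z_1,\dots,z_l)$. For $t\ge2$, its value $\mu_{\mom}(t)$ is the infimum of $L(z^TB(x)z)$ over all linear functionals $L$ on $\R[x,z]_{2t}$ with $L(1)=1$ and
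\begin{equation}\label{eq:mom}
\begin{aligned}
 L(p^2)&\ge0 &&\text{for } p\in\R[x,z]_t,\\
 L(w^TA(x)w)&\ge0 &&\text{for } w\in(\R[x,z]_{t-1})^k,\\
 L\big(q\,(z^Tz-1)\big)&=0 &&\text{for } q\in\R[x,z]_{2t-2}.
\end{aligned}
\end{equation}

\begin{prop}\label{prop:compare}
For all $t\ge0$ we have $\lambda_{\sos}(t)\le\mu_{\mom}(t+2)\le\mu$.
\end{prop}

\begin{proof}
Multiply \eqref{eq:sos} by $z^T$ and $z$. The right side becomes a sum of terms $p^2$ and $w^TAw$ with $p$ and $w$ of degree at most $t+1$. Hence $L(z^TBz)\ge\lambda L(z^Tz)=\lambda$ for every feasible $L$ of order $t+2$. The second inequality holds because evaluation at $(x,z)$ is feasible for $x\in S_A$ and $|z|=1$.
\end{proof}

In \cite{KTT}, the unit sphere may be replaced by an annulus $r\le|z|\le R$. The same proof then bounds the error at order $t+2$ by $R^2(\mu-\lambda_{\sos}(t))$, so our upper bounds in terms of $n$ carry over.

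\subsection{The quadratic module of a convex body}
For a convex body $K\subseteq\R^n$, let $M_t(K)$ consist of all finite sums of terms $h\,U^TU$, where $h$ is an affine function that is nonnegative on $K$, and $U$ is a matrix polynomial of degree at most $t$. The matrix size will be clear from the context. We write
\[
 F\preceq_tG\quad\text{if}\quad G-F\in M_t(K).
\]
This relation is transitive and implies $F\preceq G$ on $K$. If $F\preceq_tG$ and $\sigma$ is an sos-polynomial of degree at most $2s$, then $\sigma F\preceq_{t+s}\sigma G$. For scalar polynomials, $f\preceq_tg$ implies $fI\preceq_tgI$.

The cone $M_t(K)$ is closed, so it also contains integrals of its elements. Indeed, it is generated by the compact set of all $h\,uu^T$ with $\int_Kh=\int_Ku^Tu=1$, and the functional $F\mapsto\int_K\tr F$ is strictly positive on this set.

The next proposition lets us forget the pencil $A$.

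\begin{prop}\label{prop:transfer}
Every affine function $h\ge0$ on $S_A$ has the form $h=b+\langle Y,A(x)\rangle$ with $b\ge0$ and $Y\succeq0$. Every element of $M_t(S_A)$ has the form of the right side of \eqref{eq:sos}. In particular, $B-\lambda I\in M_t(S_A)$ implies $\lambda_{\sos}(t)\ge\lambda$.
\end{prop}

\begin{proof}
Since $S_A$ is full-dimensional, there is a constant matrix $V$ such that $V^TA(x)V$ defines $S_A$ and is positive definite on its interior \cite[Corollary~5]{RG}. Strong semidefinite duality for this pencil gives the first claim. A term $h\,U^TU$ is then represented by $S_0=b\,U^TU$ and $S=U^TU\otimes Y$.
\end{proof}

\section{A uniform Positivstellensatz}\label{sec:psatz}

Fix a convex body $K\subseteq\R^n$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform probability measure on $K$. Everything below is invariant under affine changes of coordinates. In the proofs of this section and the next we therefore assume that $K$ has volume one and centroid $0$. For an orthonormal basis $(p_a)$ of $\R[x]_m$, put
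\[
 \kappa_m(x,y)=\sum_ap_a(x)p_a(y),\qquad \kappa_m(x)=\kappa_m(x,x).
\]
We call $\kappa_m(x)$ the \emph{Christoffel polynomial}. We have $\kappa_0=1$ and
\begin{equation}\label{eq:repr}
 \langle\kappa_m(x,\cdot),p\rangle=p(x)\quad(p\in\R[x]_m),\qquad
 \kappa_m(x)=\max_{0\ne p\in\R[x]_m}\frac{p(x)^2}{\|p\|^2}.
\end{equation}

\begin{thm}\label{thm:main}
Let $K\subseteq\R^n$ be a convex body, let $d\ge1$ and $0<\eps\le1$, and let $F\in\sym_l[x]$ have degree at most $d$ and satisfy $0\preceq F\preceq I$ on $K$.
\begin{enumerate}
\item For every integer $j\ge1$,
\[
 F+\sinh^2\Big(\frac1{2j}\arcosh\binom{n+jd}{n}\Big)I\ \in\ M_{jd}(K).
\]
\item We have $F+\eps I\in M_t(K)$ whenever
\[
 t\ \ge\ C\,\frac{nd}{\sqrt\eps}\,\log\big(2\min\{n,d/\eps\}\big).
\]
\item For $m=d\lceil n/\sqrt\eps\,\rceil$ we have $\kappa_m^2\,(F+\eps I)\in M_{3m}(K)$.
\end{enumerate}
\end{thm}

Suppose $K=\{h_1\ge0,\dots,h_k\ge0\}$ is a polytope and $l=1$. By Proposition~\ref{prop:transfer}, part (2) gives $F+\eps=\sigma_0+\sum_i\sigma_ih_i$ with sos-polynomials $\sigma_i$ of degree at most $2t$. So for objectives of fixed degree, $O(n)$ levels of Lasserre's hierarchy reach any fixed relative accuracy. The number of facets and their position play no role.

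\subsection{A certificate for the growth of the Christoffel polynomial}
For $x\in\R^n$, let $E_x=(y-x)^T\nabla_y$ act on polynomials in $y$. For almost every $y\in\partial K$ there is a unique outer unit normal $v(y)$. The function $h_y(x)=v(y)^T(y-x)$ is affine in $x$ and nonnegative on $K$. The divergence theorem for the vector field $p(y)^2(y-x)$ gives
\begin{equation}\label{eq:div}
 \int_{\partial K}p(y)^2h_y(x)\,dS(y)=n\|p\|^2+2\langle p,E_xp\rangle .
\end{equation}

\begin{thm}\label{thm:growth}
For $j\ge1$ we have $\kappa_j\preceq_j(1+n/j)^2\kappa_{j-1}$. Consequently,
\begin{equation}\label{eq:growth}
 \kappa_m\preceq_m(N_m/N_s)^2\,\kappa_s\qquad\text{for } m\ge s\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Fix $x\in\R^n$, and put $u=\kappa_{j-1}(x,\cdot)$ and $w=\kappa_j(x,\cdot)-u$. Then $w$ is orthogonal to all polynomials of degree less than $j$, and
\[
 \|u\|^2=\kappa_{j-1}(x),\qquad \|w\|^2=\kappa_j(x)-\kappa_{j-1}(x).
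\]
Both $E_xu$ and $E_xw-jw$ have degree less than $j$. Hence
\[
 \langle w,E_xu\rangle=0,\qquad \langle w,E_xw\rangle=j\|w\|^2 .
\]
Every polynomial $E_xp$ vanishes at $y=x$. By \eqref{eq:repr}, this gives $\langle u,E_xu\rangle=0$ and $\langle u+w,E_xw\rangle=0$. Thus $\langle u,E_xw\rangle=-j\|w\|^2$.

For $p=u+\beta w$, the right side of \eqref{eq:div} therefore equals
\[
 n\|u\|^2+\big((n+2j)\beta^2-2j\beta\big)\|w\|^2 .
\]
Choose $\beta=j/(n+2j)$ and multiply by $(n+2j)/j^2$. Since $n(n+2j)+j^2=(n+j)^2$, we obtain, for all $x\in\R^n$,
\begin{multline}\label{eq:identity}
 \Big(1+\frac nj\Big)^2\kappa_{j-1}(x)-\kappa_j(x)\\
 =\frac{n+2j}{j^2}\int_{\partial K}\big((1-\beta)\kappa_{j-1}(x,y)+\beta\kappa_j(x,y)\big)^2h_y(x)\,dS(y).
\end{multline}
The right side lies in $M_j(K)$. Finally, \eqref{eq:growth} follows from $N_j/N_{j-1}=1+n/j$.
\end{proof}

\begin{ex}
For $K=[-1,1]$ we have $\kappa_1(x)=1+3x^2$. After accounting for the length of $K$, identity \eqref{eq:identity} with $j=1$ reads
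\[
 4-\kappa_1(x)=\tfrac32\big((1+x)^2(1-x)+(1-x)^2(1+x)\big).
\]
\end{ex}

\subsection{Derivation of the degree bounds}
We first bound an arbitrary matrix polynomial by a Christoffel polynomial. For a polynomial $\alpha(x,y)$, define the sos-polynomial $\sigma_\alpha(x)=\int_K\alpha(x,y)^2dy$.

\begin{prop}\label{prop:alpha}
Let $\Phi\in\sym_l[x]$ have degree at most $m$ and $\|\Phi\|_K\le1$. Let $\alpha(x,y)$ have degree at most $s$ in $x$ and at most $s$ in $y$. Then
\[
 \alpha(x,x)^2\,\Phi(x)^2\ \preceq_{m+2s}\ (N_{m+s}/N_s)^2\,\sigma_\alpha(x)\kappa_s(x)\,I .
\]
\end{prop}

\begin{proof}
Expand $\alpha(x,y)\Phi(y)=\sum_a\Phi_a(x)p_a(y)$ in an orthonormal basis of $\R[y]_{m+s}$. The $\Phi_a$ are symmetric and have degree at most $s$. Putting $y=x$ and using Lagrange's identity, we get
\[
 \kappa_{m+s}\sum_a\Phi_a^2-\alpha(x,x)^2\Phi^2=\sum_{a<b}(p_a\Phi_b-p_b\Phi_a)^2\in M_{m+2s}(K).
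\]
By Parseval's identity,
\[
 \sigma_\alpha I-\sum_a\Phi_a^2=\int_K\alpha(x,y)^2\big(I-\Phi(y)^2\big)\,dy\in M_s(K).
\]
Together these give $\alpha(x,x)^2\Phi^2\preceq_{m+2s}\sigma_\alpha\kappa_{m+s}I$. Now apply \eqref{eq:growth}.
\end{proof}

The constant in Proposition~\ref{prop:alpha} can be exponential in $n$. The next lemma shows that only its logarithm matters. Let $T_j$ be the Chebyshev polynomial of the first kind. For $F$ as in Theorem~\ref{thm:main}, the matrix polynomial $\Psi_j=T_j(I-2F)$ has degree at most $jd$ and satisfies $\|\Psi_j\|_K\le1$.

\begin{lemma}\label{lem:cheb}
Let $\sigma$ be an sos-polynomial of degree at most $2s$, and let $j\ge1$, $\Lambda\ge1$ and $t\ge s+jd$. If $\sigma\Psi_j^2\preceq_t\Lambda^2\sigma I$, then
\[
 \sigma\cdot\Big(F+\sinh^2\Big(\frac{\arcosh\Lambda}{2j}\Big)I\Big)\in M_t(K).
\]
If moreover $j\sqrt\eps\ge\log_4(2\Lambda)$, then $\sigma\,(F+\eps I)\in M_t(K)$.
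\end{lemma}

\begin{proof}
Put $\psi=T_j^2$ and $\gamma=\cosh(\arcosh(\Lambda)/j)\ge1$. Then $\psi(\gamma)=\Lambda^2$ and $\psi'(\gamma)>0$. To the right of the largest zero $u_0$ of $T_j$, the function $\psi$ is convex, so its tangent at $\gamma$ lies below it there. This tangent is increasing and nonpositive at $u_0$, so it lies below $\psi$ on all of $\R$. Hence $\psi(u)-\Lambda^2-\psi'(\gamma)(u-\gamma)$ is a sum of squares of polynomials of degree at most $j$.

Substitute $I-2F$ for $u$, multiply by $\sigma$, and add $\sigma(\Lambda^2I-\Psi_j^2)\in M_t(K)$. This gives $\sigma\,(2F+(\gamma-1)I)\in M_t(K)$, which is the first claim.

Under the additional hypothesis, $\arcosh\Lambda\le\log(2\Lambda)\le2j\sqrt\eps\log2$. By convexity, $\sinh(\sqrt\eps\log2)\le\frac34\sqrt\eps$, and the second claim follows.
\end{proof}

One half of Theorem~\ref{thm:main}(2) requires a bound that does not grow with the degree. We prove it in Section~\ref{sec:remove}.

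\begin{thm}\label{thm:bounded}
If $\Phi\in\sym_l[x]$ has degree at most $m$ and $\|\Phi\|_K\le1$, then $\Phi^2\preceq_{2m}(Cn)^{24n}I$.
\end{thm}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
To (1): Proposition~\ref{prop:alpha} with $\alpha=1$ and $s=0$ gives $\Psi_j^2\preceq_{jd}N_{jd}^2I$. Apply Lemma~\ref{lem:cheb} with $\sigma=1$ and $\Lambda=N_{jd}$.

\smallskip\noindent
To (2): Put $Y=2d/\eps\ge2$ and $j=\lceil10n\eps^{-1/2}\log Y\rceil$. Then $jd/n\le10Y^2$, and
\[
 2N_{jd}\le\big(2e(1+jd/n)\big)^n\le(60Y^2)^n\le Y^{8n}.
\]
So $\log_4(2N_{jd})\le j\sqrt\eps$, and the proof of (1) gives $F+\eps I\in M_{jd}(K)$. This is the bound with $\log(2d/\eps)$.

By Theorem~\ref{thm:bounded}, Lemma~\ref{lem:cheb} also applies with $\sigma=1$, $\Lambda=(Cn)^{12n}$ and $t=2jd$, for every $j$. The choice $j=\lceil\eps^{-1/2}\log_4(2\Lambda)\rceil$ gives the bound with $\log(2n)$.

\smallskip\noindent
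To (3): Put $j=\lceil n/\sqrt\eps\,\rceil$, $s=m=jd$ and $\alpha=\kappa_m(x,y)$. Then $\alpha(x,x)=\sigma_\alpha=\kappa_m$. Proposition~\ref{prop:alpha} and \eqref{eq:N} give $\kappa_m^2\Psi_j^2\preceq_{3m}4^n\kappa_m^2I$. Apply Lemma~\ref{lem:cheb} with $\sigma=\kappa_m^2$ and $\Lambda=2^n$, noting that $\log_4(2^{n+1})\le n\le j\sqrt\eps$.
\end{proof}

\section{Removing the denominator}\label{sec:remove}

The choice $\alpha=1$ in Proposition~\ref{prop:alpha} gives a constant that grows with $m$. The choice $\alpha=\kappa_m(x,y)$ avoids this growth but leaves a denominator. In this section we construct a kernel with both advantages.

\begin{prop}\label{prop:kernel}
For every $s\ge0$ there is a polynomial $\alpha(x,y)$, of degree at most $s$ in $x$ and at most $s$ in $y$, such that $\alpha(x,x)=1$ identically and $\sigma_\alpha\kappa_s\le(Cn)^{12n}$ on $K$.
\end{prop}

This inequality is only pointwise. No certificate is needed for it, because the constant in Theorem~\ref{thm:bounded} can be bounded in terms of itself.

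\begin{proof}[Proof (of Theorem~\ref{thm:bounded})]
Fix $m$. Let $\Lambda\ge0$ be minimal such that $\Phi^2\preceq_{2m}\Lambda^2I$ for all symmetric $\Phi$, of any size, with degree at most $m$ and $\|\Phi\|_K\le1$. The minimum exists since $M_{2m}(K)$ is closed, and $1\le\Lambda\le N_m$ by Proposition~\ref{prop:alpha}.

Let $s=\lfloor m/4\rfloor$, and take $\alpha$ and $\Gamma=(Cn)^{12n}$ from Proposition~\ref{prop:kernel}. The polynomial $g=\sigma_\alpha\kappa_s/\Gamma$ has degree at most $4s\le m$, and $\|g\|_K\le1$. Thus $g^2\preceq_{2m}\Lambda^2$. The identity
\[
 2\Lambda(\Lambda-g)=(\Lambda-g)^2+(\Lambda^2-g^2)
\]
then gives $g\preceq_{2m}\Lambda$. By \eqref{eq:N} we have $N_{m+s}/N_s\le5^n$. So Proposition~\ref{prop:alpha} yields, for every admissible $\Phi$,
\[
 \Phi^2\preceq_{2m}25^n\Gamma g\,I\preceq_{2m}25^n\Gamma\Lambda\,I .
\]
By minimality, $\Lambda^2\le25^n\Gamma\Lambda$. Hence $\Lambda\le25^n\Gamma$.
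\end{proof}

The rational function $\kappa_s(x,y)/\kappa_s(x)$ would satisfy Proposition~\ref{prop:kernel} with constant one. Our task is therefore to approximate $1/\kappa_s$ by a polynomial with small \emph{relative} error.

\subsection{Regularity of the Christoffel polynomial}
Let $\HH$ be the compact set of affine functions $h\ge0$ on $K$ with $h(0)=1$. Since the centroid is $0$, we have $-K\subseteq nK$. Hence $0\le h\le n+1$ on $K$ for $h\in\HH$. For $\eta>0$, define a metric on $K$ by
\[
 \delta_\eta(x,y)=\max_{h\in\HH}\Big|\log\frac{h(x)+\eta}{h(y)+\eta}\Big| .
\]
If $u\ge v\ge0$ and $\rho=(u+2\eta)/(v+2\eta)$, then $(u+\eta)/(v+\eta)\le2\rho-1\le\min\{\rho^2,2\rho\}$. Therefore
\begin{equation}\label{eq:scales}
 \delta_\eta\le2\delta_{2\eta}\qquad\text{and}\qquad\delta_\eta\le\delta_{2\eta}+\log2 .
\end{equation}

\begin{lemma}\label{lem:regular}
The function $w(x)=1/\kappa_s\big(x/(1+\eta)\big)$ satisfies, for $x,y\in K$,
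\begin{enumerate}
\item $|\log w(x)-\log w(y)|\le n\,\delta_\eta(x,y)$,
\item $|\log(w(x)\kappa_s(x))|\le\eta(s+1)(s+n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
To (1): Let $x\ne y$ and $\tau=e^{-\delta_\eta(x,y)}<1$. Put $x'=x/(1+\eta)$ and $y'=y/(1+\eta)$. For $h\in\HH$ we have $h(x')=(h(x)+\eta)/(1+\eta)$, and so $h(x')\ge\tau h(y')$. Thus $a=(x'-\tau y')/(1-\tau)$ lies in $K$. The homothety $H(v)=\tau v+(1-\tau)a$ maps $K$ into $K$ and $y'$ to $x'$. For $p\in\R[x]_s$ it follows that
\[
 p(x')^2\le\kappa_s(y')\|p\circ H\|^2\le\kappa_s(y')\,\tau^{-n}\|p\|^2 .
\]
By \eqref{eq:repr}, $\kappa_s(x')\le\tau^{-n}\kappa_s(y')$. Exchanging $x$ and $y$ gives (1).

\smallskip\noindent
To (2): By \eqref{eq:div}, the quadratic form $b(p)=n\|p\|^2+2\langle p,E_0p\rangle$ is positive semidefinite. Write $p\in\R[x]_s$ as $\sum_{j=0}^sq_j$, where $q_j\in\R[x]_j$ is orthogonal to all polynomials of degree less than $j$. Then $b(q_j)=(n+2j)\|q_j\|^2$. The triangle inequality for $\sqrt b$ and Cauchy--Schwarz give
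\[
 0\le b(p)\le\sum_{j=0}^s(n+2j)\cdot\|p\|^2=(s+1)(s+n)\|p\|^2 .
\]
Hence $|2\langle p,E_0p\rangle|\le(s+1)(s+n)\|p\|^2$. For $p_\theta(y)=p(e^\theta y)$ we have $\frac d{d\theta}\|p_\theta\|^2=2\langle p_\theta,E_0p_\theta\rangle$. So dilation by $1+\eta$ changes $\log\|p\|^2$ by at most $\eta(s+1)(s+n)$, and (2) follows from \eqref{eq:repr}.
\end{proof}

\subsection{Approximation with relative error}
An \emph{experiment of degree $D$} on a set is a finite family of polynomials of degree at most $D$ that are nonnegative on the set and sum to one. We read their values at $x$ as the probabilities of the outcomes. The expectation of any function of the outcome is then a polynomial in $x$ of degree at most $D$. Experiments may be performed in succession, with later ones chosen according to earlier outcomes. The result is again an experiment, and the degrees add.

\begin{lemma}\label{lem:measure}
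Let $R,\beta>0$, and let $N\ge1$ be an integer. There is an experiment on $[0,R]$ of degree at most $CN\sqrt R/\beta$ whose outcome $v\ge0$ satisfies, at every $u\in[0,R]$,
\[
 \Pr\big(|\sqrt v-\sqrt u|>\beta\big)\le e^{-N}.
\]
\end{lemma}

\begin{proof}
Put $q=\lceil3\pi\sqrt R/\beta\rceil$ and $\vartheta_i=2\pi i/q$ for $0\le i<q$. The Fej\'er kernel $f(\vartheta)=\sin^2(q\vartheta/2)/(q^2\sin^2(\vartheta/2))$ satisfies $\sum_if(\vartheta-\vartheta_i)=1$. Write $u=R\sin^2(\vartheta/2)$, and output $v=R\sin^2(\vartheta_i/2)$ with probability
\[
 \tfrac12\big(f(\vartheta-\vartheta_i)+f(-\vartheta-\vartheta_i)\big).
\]
This is an even trigonometric polynomial in $\vartheta$, hence a polynomial in $u$, of degree at most $q-1$.

If $\vartheta_i$ is within $6\pi/q$ of $\pm\vartheta$ modulo $2\pi$, then $|\sqrt v-\sqrt u|\le\beta$. Since $f(\varphi)\le\pi^2/(q\varphi)^2$ for $|\varphi|\le\pi$, the remaining outcomes have total probability at most $2\sum_{a\ge3}(2a)^{-2}<1/4$. Take the median of $8N+1$ independent repetitions and apply Hoeffding's inequality.
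\end{proof}

\begin{lemma}\label{lem:approx}
Let $\eta>0$, and let $w:K\to(0,\infty)$ satisfy $|\log w(x)-\log w(y)|\le n\,\delta_\eta(x,y)$. Then there is a polynomial $r$ of degree at most $Cn^{9/2}\eta^{-1/2}$ with $|r-w|\le w/4$ on $K$.
\end{lemma}

\begin{proof}
We locate $x\in K$ by an experiment that proceeds from coarse to fine scales. Put
\[
 \theta=\frac1{10n},\qquad\gamma=\frac\theta{4n},\qquad\eta_j=2^j\eta,\qquad\delta_j=\delta_{\eta_j}.
\]
Choose $J\ge1$ with $\eta_J\ge(n+1)/\theta$, so that $\delta_J\le\theta$ on $K\times K$. Start with $a_J=0$. For $j=J-1,\dots,0$, step $j$ produces a point $a_j\in K$ from $a=a_{j+1}$ as follows.

\smallskip\noindent\emph{Step $j$.}
The linear forms $(h-1)/(h(a)+\eta_j)$ with $h\in\HH$ make up a compact set that spans the dual of $\R^n$. Choose $h_1,\dots,h_n\in\HH$ for which these forms have maximal absolute determinant. By Cramer's rule, every other form in the set is a combination of them with coefficients in $[-1,1]$. Thus, for all $h\in\HH$ and all $y,y'$,
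\begin{equation}\label{eq:frame}
 \frac{|h(y)-h(y')|}{h(a)+\eta_j}\le\sum_{i=1}^n\frac{|h_i(y)-h_i(y')|}{h_i(a)+\eta_j}.
\end{equation}
Apply Lemma~\ref{lem:measure} to each $u=h_i(x)$, with $R=n+1$, $\beta=\gamma\sqrt{\eta_j}$ and $N=5n(j+1)$. Let $v_1,\dots,v_n$ be the outcomes. We say that the step \emph{fails} if $|\sqrt{v_i}-\sqrt{h_i(x)}|>\beta$ for some $i$. This has probability at most $ne^{-5n(j+1)}$.

Call $y\in K$ \emph{consistent} if
\[
 \delta_j(y,a)\le2\theta\qquad\text{and}\qquad\Big|\log\frac{h_i(y)+\eta_j}{v_i+\eta_j}\Big|\le\gamma\quad\text{for all }i .
\]
Let $a_j$ be a consistent point if there is one, and $a_j=a$ otherwise. All choices are fixed in advance for each of the finitely many sequences of outcomes.

\smallskip\noindent\emph{Effect of one step.}
We always have $\delta_j(a_j,a)\le2\theta$. So \eqref{eq:scales} gives
\begin{equation}\label{eq:always}
 \delta_j(a_j,x)\le\delta_{j+1}(a_{j+1},x)+1 .
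\end{equation}
Now suppose that $\delta_{j+1}(a_{j+1},x)\le\theta$ and that step $j$ does not fail. We claim that $\delta_j(a_j,x)\le\theta$. The point $x$ is consistent, by \eqref{eq:scales} and because $u\mapsto\log(u^2+\eta_j)$ has Lipschitz constant $\eta_j^{-1/2}$. So $a_j$ is consistent too. For consistent $y,y'$, each summand in \eqref{eq:frame} is at most $(e^{2\gamma}-1)e^{2\theta}$. Also $h(a)+\eta_j\le e^{2\theta}(\min\{h(y),h(y')\}+\eta_j)$. Therefore
\[
 \delta_j(y,y')\le n(e^{2\gamma}-1)e^{4\theta}\le4n\gamma=\theta,
\]
which proves the claim.

\smallskip\noindent\emph{The polynomial.}
Let $r(x)$ be the expectation of $w(a_0)$. If no step fails, then $\delta_0(a_0,x)\le\theta$. If step $j$ is the first one to fail, then \eqref{eq:always} gives $\delta_0(a_0,x)\le\theta+j+1\le2(j+1)$. Hence
\[
 \Big|\frac{r(x)}{w(x)}-1\Big|\le e^{1/10}-1+\sum_{j\ge0}ne^{-5n(j+1)}e^{2n(j+1)}<\frac14 .
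\]
The degree of $r$ is at most
\[
 \sum_{j\ge0}n\cdot\frac{Cn(j+1)\sqrt{n+1}}{\gamma\sqrt{2^j\eta}}\le Cn^{9/2}\eta^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Construction of the kernel}

\begin{proof}[Proof (of Proposition~\ref{prop:kernel})]
For $s\ge1$, apply Lemmas~\ref{lem:regular} and~\ref{lem:approx} with $\eta^{-1}=10(s+1)(s+n)\le40ns^2$. We obtain a polynomial $r$ of degree at most $Cn^5s$ with $\frac34e^{-1/10}\le r\kappa_s\le\frac54e^{1/10}$ on $K$. In particular $|1-r\kappa_s|\le\frac12$ on $K$. The polynomial $r_s=r\sum_{i=0}^n(1-r\kappa_s)^i$ then has degree at most $Cn^6s$ and satisfies
\[
 |1-r_s\kappa_s|\le2^{-n-1}\quad\text{on }K .
\]
Put $\alpha_0=1$. For $s=1,2,4,\dots$, define
\[
 \alpha_s(x,y)=r_s(x)\kappa_s(x,y)+\big(1-r_s(x)\kappa_s(x)\big)\,\alpha_{\lfloor s/2\rfloor}(x,y).
\]
Then $\alpha_s(x,x)=1$. Summing a geometric series shows that $\alpha_s$ has degree at most $Ds$ in $x$ and in $y$, where $D=Cn^6\ge1$.

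Let $c_s$ be the maximum of $\sqrt{\sigma_{\alpha_s}\kappa_s}$ on $K$. We have $\|\kappa_s(x,\cdot)\|^2=\kappa_s(x)$, and $\kappa_s\le4^n\kappa_{\lfloor s/2\rfloor}$ on $K$ by \eqref{eq:growth} and \eqref{eq:N}. The triangle inequality gives $c_s\le2+\frac12c_{\lfloor s/2\rfloor}$. Since $c_0=1$, it follows that $c_s\le4$.

For arbitrary $s\ge0$, let $s'$ be the largest element of $\{0,1,2,4,\dots\}$ with $Ds'\le s$, and put $\alpha=\alpha_{s'}$. Then $s+1\le2D(s'+1)$. Using \eqref{eq:growth} and \eqref{eq:N} once more, we get $\sigma_\alpha\kappa_s\le16(2D)^{2n}\le(Cn)^{12n}$ on $K$.
\end{proof}

\section{The worst-case error of the hierarchy for containment}\label{sec:contain}

Let $\err_{\sos}(n,t)$ be the supremum of $(\mu-\lambda_{\sos}(t))/\Delta$ over all pairs of pencils in $n$ variables, of arbitrary sizes, such that $S_A$ is a convex body and $\Delta>0$. Define $\err_{\mom}(n,t)$ in the same way. For $n\ge2$ and $m\ge1$, put
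\[
 \rho_m=\Big(1+\frac{(n-1)^2}{4m(m+n-2)}\Big)^{-1/2}.
\]

\begin{thm}\label{thm:contain}
For $n\ge2$ and $t\ge1$,
\[
 \frac12\Big(\frac1{\rho_{t+1}}-1\Big)\le\err_{\mom}(n,t+2)\le\err_{\sos}(n,t)\le\sinh^2\Big(\frac{\arcosh N_t}{2t}\Big).
\]
For $0<\eps\le1/128$ and either hierarchy, the least order $t$ with worst-case error at most $\eps$ satisfies
\[
 c\,\frac n{\sqrt\eps}\ \le\ t\ \le\ C\,\frac n{\sqrt\eps}\,\log\big(2\min\{n,1/\eps\}\big).
\]
\end{thm}

\subsection{Upper bounds and scaling}

\begin{proof}[Proof (of the upper bounds in Theorem~\ref{thm:contain})]
Apply Theorem~\ref{thm:main}(1) and (2) to $K=S_A$ and $F=(B-\mu I)/\Delta$, with $d=1$. Then use Propositions~\ref{prop:transfer} and~\ref{prop:compare}.
\end{proof}

It was shown in \cite{KTT} that some positive multiple of $S_A$ is certified at the initial order. For centrally symmetric spectrahedra we obtain an explicit factor at every order. Here $\nu S_A$ is described by the pencil $A(x/\nu)$.

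\begin{cor}\label{cor:scaling}
Let $B_0=I$ and $S_A=-S_A\subseteq S_B$, and let $t\ge1$. Then order $t$ of the sum of squares hierarchy, and order $t+2$ of the moment hierarchy, certify $\nu S_A\subseteq S_B$ for
\[
 \nu=\frac1{\cosh\big(\frac1t\arcosh N_t\big)}\ \ge\ \frac t{e(n+t)} .
\]
For $t=n$ we have $\nu\ge8/17$.
\end{cor}

\begin{proof}
By symmetry, $0\preceq B\preceq2I$ on $S_A$. Theorem~\ref{thm:main}(1) for $F=B/2$ gives $B+(1/\nu-1)I\in M_t(S_A)$. This means $B(\nu x)\in M_t(S_A)$, that is, $B\in M_t(\nu S_A)$. The estimates follow from $\nu^{-t}\le T_t(1/\nu)=N_t\le(e(n+t)/t)^t$ and from $\arcosh N_n\le\log(2N_n)\le n\log4$.
\end{proof}

\begin{rem}
a) Suppose $B$ factors through a surjective linear map $\pi:\R^n\to\R^{n'}$. Applying Theorem~\ref{thm:main} to $\pi(S_A)$ replaces $n$ by $n'$ in the upper bounds. So auxiliary variables in a lifted description of the inner set do not count.

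\noindent b) Theorem~\ref{thm:main}(3) suggests a variant of the hierarchy. One searches for a polynomial $\sigma$ such that $\sigma-1$ is a sum of squares and $\sigma B$ has the form of the right side of \eqref{eq:sos}. This is a semidefinite feasibility problem, and a solution certifies containment. If $\mu\ge\eps\Delta$, there is a solution at order $3\lceil n/\sqrt\eps\,\rceil$. The Christoffel polynomial does not have to be computed.
\end{rem}

\subsection{A polytope in a ball}
Let $\omega$ be the uniform probability measure on the unit sphere in $\R^n$, where $n\ge2$. Let $\nabla$ and $\nabla^2$ be the spherical gradient and Laplacian. If $q$ has degree at most $m$ and $\int q^2d\omega=1$, then $\int|\nabla q|^2d\omega\le m(m+n-2)$. For smooth $\psi$, integration by parts gives the uncertainty inequality (compare \cite{RV})
\begin{equation}\label{eq:unc}
 \Big|\int q^2\,\nabla^2\psi\,d\omega\Big|\le2\sqrt{m(m+n-2)}\,\Big(\int q^2|\nabla\psi|^2d\omega\Big)^{1/2}.
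\end{equation}

\begin{lemma}\label{lem:bary}
For such $q$, the barycenter of the measure $q^2\omega$ has norm at most $\rho_m$. Moreover, if $t\ge0$, $0<y\le1/128$ and $1/\rho_{t+1}-1\le2y$, then $t\ge n/(23\sqrt y)$.
\end{lemma}

\begin{proof}
Rotate so that the barycenter is $\rho e_1$ with $\rho\ge0$, and take $\psi(u)=u_1$. Then $\nabla^2\psi=-(n-1)u_1$ and $|\nabla\psi|^2=1-u_1^2$. By \eqref{eq:unc} and Jensen's inequality, $(n-1)^2\rho^2\le4m(m+n-2)(1-\rho^2)$. This is the first claim.

In the second claim, $\rho_{t+1}^{-2}-1\le8y$. Therefore
\[
 t+\frac n2\ge\sqrt{(t+1)(t+n-1)}\ge\frac{n-1}{\sqrt{32y}}\ge\frac n{2\sqrt{32y}} .
\]
Since $\sqrt{32y}\le\frac12$, we get $t\ge n/(4\sqrt{32y})$.
\end{proof}

We use the pencil
\[
 Q(x)=\begin{bmatrix}0&x^T\\x&0\end{bmatrix}\in\sym_{n+1}[x],
\]
whose extreme eigenvalues are $\pm|x|$. For $|u|=1$, the unit vectors $z_\pm(u)=(1,\pm u)/\sqrt2$ are eigenvectors of $Q(u)$ with eigenvalues $\pm1$.

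\begin{proof}[Proof (of the lower bounds in Theorem~\ref{thm:contain})]
Let $t\ge0$ and $\rho_{t+1}<\rho<1$. Choose a polytope between the balls of radii $\rho_{t+1}$ and $\rho$ about the origin. Let $A$ be the diagonal pencil of its facet inequalities $h_i\ge0$. Let $B=I+Q$, which describes the unit ball. Then $\mu\ge1-\rho$ and $0<\Delta\le2\rho$.

Define $L(p)=\int p(u,z_-(u))\,d\omega(u)$. If $p$ has degree at most $t+1$, then so does $p(u,z_-(u))$. By Lemma~\ref{lem:bary}, $L(p^2h_i)\ge0$ for all $i$. Thus $L$ satisfies \eqref{eq:mom} at order $t+2$, and $L(z^TBz)=0$. The relative error is at least $(1-\rho)/(2\rho)$. Letting $\rho\to\rho_{t+1}$ proves the first inequality of the theorem, also for $t=0$. The lower bound on the order follows from the second part of Lemma~\ref{lem:bary} and Proposition~\ref{prop:compare}.
\end{proof}

The same measure shows that Theorem~\ref{thm:main}(3) is optimal in all three parameters at once.

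\begin{prop}\label{prop:lower}
Let $K$ be the unit ball in $\R^n$, where $n\ge2$, and let $F=\frac12(I-T_d(Q))$, so that $0\preceq F\preceq I$ on $K$. Let $0<\eps\le1/128$. If $\sigma\,(F+\eps I)\in M_t(K)$ for some polynomial $\sigma$ that is positive on $\R^n$, then $t\ge nd/(23\sqrt\eps)$.
\end{prop}

\begin{proof}
Put $\rho=\rho_{t+1}$. By Lemma~\ref{lem:bary}, the functional
\[
 H\mapsto\int z_+(u)^TH(u/\rho)\,z_+(u)\,d\omega(u)
\]
is nonnegative on $M_t(K)$. Applying it to $\sigma(F+\eps I)$ gives $2\eps\ge T_d(1/\rho)-1\ge d^2(1/\rho-1)$. Now use Lemma~\ref{lem:bary} with $y=\eps/d^2$.
\end{proof}

\subsection{The size of the outer pencil}
The moment hierarchy can also work in the variables $z$ alone. This determines its worst-case error as a function of $l$, at every order.

\begin{thm}\label{thm:l}
Let $l,t\ge2$. The supremum of $(\mu-\mu_{\mom}(t))/\Delta$ over all instances with outer pencil of size $l$, and with arbitrary $n$ and $k$, lies between
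\[
 c\,\frac{l^2}{t(t+l)}\qquad\text{and}\qquad C\,\frac{l^2}{t(t+l)} .
\]
\end{thm}

\begin{proof}
Put $m=t-1$, and let $\omega$ now refer to the unit sphere in $\R^l$. For a polynomial $q$ with $\int q^2d\omega=1$, let $\xi(q)=\int u_1^2q^2d\omega$.

\smallskip\noindent\emph{Upper bound.}
Let $X=(B-\mu I)/\Delta$, and let $L$ be feasible at order $t$. Let $q$ have degree at most $m$, with $\xi=\xi(q)>1/l$. Integrating over the orthogonal group, define
\[
 W(z)=\int q(g^Tz)^2\,ge_1e_1^Tg^T\,dg .
\]
The affine functions $(ge_1)^TX(ge_1)$ and $l-\tr X$ are nonnegative on $S_A$. By Proposition~\ref{prop:transfer} and \eqref{eq:mom}, we get $L(\langle X,W(z)\rangle)\ge0$ and $L(\tr X)\le l$.

For $|z|=1$, the matrix $W(z)$ commutes with the stabilizer of $z$, has trace one, and satisfies $z^TW(z)z=\xi$. Hence
\[
 W(z)\equiv\xi zz^T+\frac{1-\xi}{l-1}(I-zz^T)\pmod{z^Tz-1}.
\]
It follows that
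\begin{equation}\label{eq:xi}
 L(z^TXz)\ge-\frac{1-\xi}{\xi-1/l}.
\end{equation}
For $q$ proportional to $u_1^m$ we have $\xi=(2m+1)/(2m+l)$, and the right side of \eqref{eq:xi} equals $-l/(2m)$. This settles the case $m\le14l$.

For $m>14l$, put $j=\lfloor m/l\rfloor+1$. Take $q$ proportional to $(\sin j\vartheta/\sin\vartheta)^l$, where $u_1=\cos\vartheta$. Its degree is $l(j-1)\le m$. Let
\[
 I_a=\int_0^{\pi/2}\sin^{2l}(j\vartheta)\,\sin^{a-l-2}\vartheta\,d\vartheta .
\]
Fej\'er's integral gives $I_l\le\pi j/2$. The interval $[\pi/(4j),\pi/(2j)]$ gives $I_0\ge(j/\pi)^{l+1}$. By H\"older's inequality,
\[
 1-\xi=\frac{I_2}{I_0}\le\Big(\frac{I_l}{I_0}\Big)^{2/l}\le\frac{\pi^4}{2j^2}\le\frac{49l^2}{m^2}\le\frac14 .
\]
So $\xi-1/l\ge\frac14$, and \eqref{eq:xi} bounds the relative error by $196\,l^2/m^2$.

\smallskip\noindent\emph{Lower bound.}
Let $\xi\ge1/l$ be the maximum of $\xi(q)$ over polynomials of degree at most $2m$. Take the entries of $X\in\sym_l$ as variables, and put $B(X)=I-X$. For small $\delta>0$, let $A$ be the diagonal pencil of a polytope with
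\[
 \{0\preceq X\preceq\xi I\}\subseteq S_A\subseteq\{-\delta I\preceq X\preceq(\xi+\delta)I\}.
\]
Define $L(p)=\int p(uu^T,u)\,d\omega(u)$. If $p$ has degree at most $m$, then $p(uu^T,u)$ has degree at most $2m$. For a normalized $q$ of that degree, rotation invariance gives $0\preceq\int q^2uu^Td\omega\preceq\xi I$. Thus $L$ is feasible at order $t$, and $L(z^TBz)=0$. Letting $\delta\to0$ shows that the supremum is at least $y=(1-\xi)/\xi$.

Apply \eqref{eq:unc} to $\psi=u_1^2$, for which $\nabla^2\psi=2-2l\psi$ and $|\nabla\psi|^2=4\psi(1-\psi)$. With $D=2m(2m+l-2)$, Jensen's inequality gives $l\xi-1\le2\sqrt{D\xi(1-\xi)}$. Dividing by $\xi$, we get $l-1\le y+2\sqrt{Dy}$. Since $y\le l-1\le D$, the right side is at most $3\sqrt{Dy}$. Hence $y\ge(l-1)^2/(9D)$, which is the claimed bound.
\end{proof}

\begin{rem}
The polytopes in both lower bounds have many facets. The examples show that no better guarantee holds uniformly in $k$. They do not exclude faster convergence for small inner pencils, as observed in the experiments of \cite{KTT}. We do not know whether the logarithm in Theorem~\ref{thm:contain} can be removed.
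\end{rem}

\begin{thebibliography}{99}

\bibitem{BM} L.~Baldi and B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200:71--103, 2023.

\bibitem{BS} L.~Baldi and L.~Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. \emph{SIAM J. Appl. Algebra Geom.} 8:1--25, 2024.

\bibitem{Bar} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.} 2014:4341--4356.

\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. \emph{SIAM J. Optim.} 12:811--833, 2002.

\bibitem{Blo} A.~T. Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305:53--74, 2002.

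\bibitem{DP} F.~Dai and A.~Prymak. Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111.

\bibitem{DiP} Z.~Ditzian and A.~Prymak. On Nikol'skii inequalities for domains in $\R^d$. arXiv:1409.5397.

\bibitem{FF} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190:331--360, 2021.

\bibitem{FNT} T.~Fritz, T.~Netzer, and A.~Thom. Spectrahedral containment and operator systems with finite-dimensional realization. \emph{SIAM J. Appl. Algebra Geom.} 1:556--574, 2017.

\bibitem{HVZ} O.~Heijmans-Kuryatnikova, J.~C. Vera, and L.~F. Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821.

\bibitem{HKM} J.~W. Helton, I.~Klep, and S.~McCullough. The matricial relaxation of a linear matrix inequality. \emph{Math. Program.} 138:401--445, 2013.

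\bibitem{HKMS} J.~W. Helton, I.~Klep, S.~McCullough, and M.~Schweighofer. Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. \emph{Mem. Amer. Math. Soc.} 257(1232), 2019.

\bibitem{Hig} B.~L. Higgins, D.~W. Berry, S.~D. Bartlett, M.~W. Mitchell, H.~M. Wiseman, and G.~J. Pryde. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. \emph{New J. Phys.} 11:073023, 2009.

\bibitem{Huang} L.~Huang. On the complexity of matrix Putinar's Positivstellensatz. arXiv:2406.13980.

\bibitem{KTT13} K.~Kellner, T.~Theobald, and C.~Trabandt. Containment problems for polytopes and spectrahedra. \emph{SIAM J. Optim.} 23:1000--1020, 2013.

\bibitem{KTT} K.~Kellner, T.~Theobald, and C.~Trabandt. A semidefinite hierarchy for containment of spectrahedra. \emph{SIAM J. Optim.} 25:1013--1033, 2015. arXiv:1308.5076.

\bibitem{LS} M.~Laurent and L.~Slot. An overview of convergence rates for sum of squares hierarchies in polynomial optimization. arXiv:2408.04417.

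\bibitem{NS} J.~Nie and M.~Schweighofer. On the complexity of Putinar's Positivstellensatz. \emph{J. Complexity} 23:135--150, 2007.

\bibitem{PSS} B.~Passer, O.~M. Shalit, and B.~Solel. Minimal and maximal matrix convex sets. \emph{J. Funct. Anal.} 274:3197--3253, 2018.

\bibitem{Put} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42:969--984, 1993.

\bibitem{RG} M.~Ramana and A.~J. Goldman. Some geometric results in semidefinite programming. \emph{J. Global Optim.} 7:33--50, 1995.

\bibitem{RV} M.~R\"osler and M.~Voit. An uncertainty principle for ultraspherical expansions. \emph{J. Math. Anal. Appl.} 209:624--634, 1997.

\bibitem{SH} C.~W. Scherer and C.~W.~J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. \emph{Math. Program.} 107:189--211, 2006.

\bibitem{Slot} L.~Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.} 32:2612--2635, 2022.

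\bibitem{ZKSP} J.~A. Zeiss, G.~Ko{\ss}mann, R.~Schwonnek, and M.~Pl\'avala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184.

\bibitem{ZG} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.

\end{thebibliography}

\end{document}
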